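\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{condition}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}

\title{\bf A three-series theorem for leader election}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each round of a leader election algorithm reduces $n$ players to a random number $Y_n$. Janson, Lavault and Louchard proved that if $Y_n$ is stochastically increasing and close to $\al n$, then the number of rounds has a periodic limit law, generated by a distribution with a bounded density. Their hypothesis contains three error bounds. How large may these be?

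We answer this exactly for non-increasing bounds, the first two being at least some power of $1/\log n$. The bounds guarantee the conclusion if and only if three explicit series converge. The same holds, with other series, for convergence to an absolutely continuous law in total variation and in the Wasserstein distance. Among the examples is an algorithm with $|Y_n-n/2|<2$ whose limit law is singular, however slowly the first series diverges.

We also determine all periodic functions that occur in the mean number of rounds when the three series converge. Monotonicity of the mean and a Lipschitz condition are the only restrictions.
\end{abstract}

\section{A three-series theorem}\label{S1}

By an \emph{algorithm} we mean a sequence of integer-valued random variables $Y_n$ with $1\le Y_n\le n$, and $\P(Y_n=n)<1$ for $n\ge2$. Here $Y_n$ is the number of survivors when $n$ players take part in a round. Let $(N_i)$ be the Markov chain that moves from $m$ to a copy of $Y_m$, and let $X_n$ be the time it takes to get from $n$ to $1$.

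Fix $\al\in(0,1)$. We write $\be=1/\al$, $\lg=\log_\be$ and $\gamma=(1+\al)/2$, and say that $n$ has \emph{scale} $k$ if $\be^k\le n<\be^{k+1}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Let $\eta=(\eta_k)$, $\de=(\de_k)$ and $p=(p_k)$ be non-negative sequences tending to $0$.

\begin{condition}\label{C1}
The variables $Y_n$ are stochastically increasing in $n$. Moreover, for some $C$, all large $k$ and all $n$ of scale $k$,
\begin{gather}
|\E Y_{n+1}-\E Y_n-\al|\le C\eta_k,\label{inc}\\
\P(|Y_n-\al n|>C\de_kn)\le Cp_k.\label{conc}
\end{gather}
\end{condition}

Let $d_{\rm TV}(X,Y)$ and $d_{\rm W}(X,Y)$ be the infima of $\P(X\ne Y)$ and $\E|X-Y|$ over all couplings. We consider three conclusions of increasing strength.
\begin{itemize}
\item[(A)] There is an absolutely continuous random variable $Z$ such that $d_{\rm TV}(X_n,\ceil{Z+\lg n})\to0$.
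\item[(B)] In addition, $\E|Z|<\infty$ and $d_{\rm W}(X_n,\ceil{Z+\lg n})\to0$. Consequently
\begin{equation}\label{mean}
\E X_n=\lg n+\phi(n)+o(1),
\end{equation}
where $\phi(t)=\E\ceil{Z+\lg t}-\lg t$ is continuous and $\phi(\al t)=\phi(t)$.
\item[(C)] In addition, $Z$ has a bounded density and $\phi$ is locally Lipschitz.
\end{itemize}
The main theorem of Janson, Lavault and Louchard \cite[Theorem 1.3]{JLL} says that Condition \ref{C1} implies (C) when
\begin{equation}\label{old}
\eta_k=\de_k=k^{-1-\eps},\qquad p_k=\be^{-(2+\eps)k},\qquad \eps>0.
\end{equation}
Our first result gives the exact range of each conclusion.

\begin{thm}\label{T1}
Consider any row of the following table.
\[
\begin{array}{c|ccc}
\text{conclusion}&\multicolumn{3}{c}{\text{series}}\\ \hline
{\rm(A)}&\sum\eta_k&\sum\de_k^2&\sum p_k\\[2pt]
{\rm(B)}&\sum\eta_k&\sum\de_k^2&\sum kp_k\\[2pt]
{\rm(C)}&\sum\eta_k&\sum\de_k&\sum k\be^kp_k
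\end{array}
\]
\begin{itemize}
\item[\rm(a)] If the three series converge, then the conclusion holds for every algorithm satisfying Condition \ref{C1}.
\item[\rm(b)] Suppose that $\eta,\de,p$ are non-increasing, and that $\eta_k,\de_k\ge k^{-A}$ for some $A$ and all large $k$. If one of the three series diverges, then the conclusion fails for some algorithm satisfying Condition \ref{C1}.
\end{itemize}
\end{thm}

For instance, let the error in \eqref{inc} be $(\log n)^{-a}$ and the relative deviation in \eqref{conc} be $(\log n)^{-b}$, with $a,b>0$. If the exceptional probability is $(\log n)^{-r}$, $r>0$, then (A) is guaranteed precisely when $a>1$, $b>1/2$ and $r>1$, and (B) precisely when also $r>2$. If it is $n^{-1}(\log n)^{-r}$, then (C) is guaranteed precisely when $a>1$, $b>1$ and $r>2$. So for the full conclusion the two logarithmic exponents in \eqref{old} cannot be lowered to $1$, while the probability $n^{-2-\eps}$ can be raised by a factor of more than $n$.

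We prove (a) in this section, and (b) in Section \ref{S3}. In Section \ref{S4} we show that, under the hypothesis of row (C), nothing more can be said about $\phi$ than that it is periodic and locally Lipschitz and that $\lg t+\phi(t)$ is non-decreasing.

We use the dual chain in the sense of Siegmund \cite{Si}. Under Condition \ref{C1} we may couple $Y_1\le Y_2\le\cdots$, and then $Y_n\to\infty$. Let $(M_k)$ be the Markov chain that moves from $j$ to a copy of $\max\{n:Y_n\le j\}$. Its transition matrix and column sums are
\begin{equation}\label{Q}
Q(j,n)=\P(Y_n\le j<Y_{n+1}),\qquad
\sigma_n:=\sum_jQ(j,n)=\E Y_{n+1}-\E Y_n.
\end{equation}
The chain is non-decreasing, and it tends to infinity because $Q(j,j)=\P(Y_{j+1}=j+1)<1$. Composing $k$ independent copies of the map $n\mapsto Y_n$ gives
\begin{equation}\label{dual}
\P_j(M_k\ge n)=\P_n(N_k\le j),
\end{equation}
where the subscript is the initial state. Unless stated otherwise, $M_0=1$. Then $\P(X_n\le k)=\P(M_k\ge n)$, and hence
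\begin{equation}\label{green}
\E X_n=\sum_{j<n}d_j,\qquad d_j:=\sum_{k\ge0}\P(M_k=j).
\end{equation}
Put $Z_k=k-\lg M_k$.

\begin{lem}\label{L1}
Let $Z$ have a continuous distribution function $F$. Then $d_{\rm TV}(X_n,\ceil{Z+\lg n})\to0$ if and only if $Z_k\to Z$ in distribution. In particular, the law of $Z$ in {\rm(A)} is unique.
\end{lem}

\begin{proof}
Let $F_k$ be the distribution function of $Z_k$. Then $F_k(x)=\P(X_n\le k)$ with $n=\ceil{\be^{k-x}}$, which gives the direct implication. Conversely, if $F_k\to F$, the convergence is uniform. Thus $\P(X_n\le k)=F_k(k-\lg n)=F(k-\lg n)+o(1)$ whenever $|k-\lg n|\le B$, for any fixed $B$. Let $B\to\infty$.
\end{proof}

\begin{lem}\label{L2}
Assume Condition \ref{C1} and $\sum(\eta_k+\de_k^2+p_k)<\infty$. For every $\eps\in(0,\frac12]$ there is $j_0$ such that
\[
\P_j\Bigl(\sup_k|\log(\al^kM_k/j)|>\eps\Bigr)\le\eps,\qquad j\ge j_0.
\]
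Here $j_0$ depends only on $\eps$ and the data in Condition \ref{C1}. Consequently, $Z_k$ converges a.s.\ to a finite limit.
\end{lem}

\begin{proof}
Let $\mu_k$ and $v_k$ be the suprema of $|\E Y_n/(\al n)-1|$ and $\E(Y_n/(\al n)-1)^2$ over $n$ of scale $k$. Summing \eqref{inc} gives $\mu_k\le C\al^k+C\sum_{i\le k}\al^{k-i}\eta_i$, and \eqref{conc} gives $v_k\le C(\de_k^2+p_k)$ for large $k$. Both sequences are therefore summable.

Suppose that $\al^kn\ge j/2$. Let $N_0=n$ and $R_i=N_i/(\al^in)$, and let $\tau$ be the first $i$ with $|R_i-1|>1/2$. The states $N_i$, $i<k\wedge\tau$, are at least $j/4$, and at most $C$ of them have any given scale. Splitting $R_i$ into its predictable part and its martingale part, we find
\[
\E|R_{k\wedge\tau}-1|\le C\sum_{i\ge\lg(j/4)-1}\mu_i+C\Bigl(\sum_{i\ge\lg(j/4)-1}v_i\Bigr)^{1/2}.
\]
Hence $R_k\to1$ in probability as $j\to\infty$, uniformly in such $n$ and $k$. Taking $n=\ceil{e^{\pm\eps/2}\be^kj}$ in \eqref{dual}, we obtain for large $j$
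\begin{equation}\label{one}
\sup_k\P_j\bigl(|\log(\al^kM_k/j)|>\eps/2\bigr)\le\eps/2.
\end{equation}
Now let $T$ be the first $i$ with $|\log(\al^iM_i/j)|>\eps$. Since $M_T\ge j$, we can apply \eqref{one} again at time $T$. It follows that the event in \eqref{one} has probability at least $\frac12\P_j(T\le k)$, so $\P_j(T<\infty)\le\eps$. For the last assertion, apply the estimate at the first time that $M_k\ge j_0$, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(a)]
\emph{Row} (A). Let $Z=\lim Z_k$, and fix $B$. By \eqref{Q}, induction on $k$, and $\sum\eta_k<\infty$,
\[
\P(M_k=n,\ |Z_i|\le B\text{ for }i\le k)\le\prod_{i=1}^k\ \sup_{|i-\lg m|\le B}\sigma_m\le C_B\al^k.
\]
If $I\subset[-B,B]$ is an open interval, at most $C_B\be^k|I|+1$ integers $n$ satisfy $k-\lg n\in I$. Fatou's lemma yields $\P(Z\in I,\ \sup_i|Z_i|\le B)\le C_B|I|$. Since $\sup_i|Z_i|<\infty$ a.s., $Z$ is absolutely continuous. Lemma \ref{L1} gives (A).

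\emph{Row} (B). It suffices to show that $X_n-\lg n$ is uniformly integrable. Indeed, (A) then implies $\E|Z|<\infty$, and the couplings that attain $d_{\rm TV}$ show that $d_{\rm W}\to0$. We have
\[
(X_n-\lg n)\log\be=\sum_{i<X_n}\zeta_i,\qquad \zeta_i=\log\frac{N_{i+1}}{\al N_i}.
\]
For large $m$ we have $\P(Y_m\le\gamma m)\ge1/2$, and $\P(Y_m=m)<1$ for all $m\ge2$. So the number of rounds spent in scale $k$ has a second moment bounded uniformly in $k$ and $n$.

When $N_i$ has scale $k$, write $\zeta_i=\zeta_i'+\zeta_i''$, where $\zeta_i''$ is the restriction of $\zeta_i$ to the exceptional event in \eqref{conc}. For large $k$ we have, conditionally on the past,
\[
\E|\zeta_i''|\le Ckp_k,\qquad \E(\zeta_i')^2\le C\de_k^2,\qquad |\E\zeta_i'|\le C(\mu_k+\de_k^2+p_k),
\]
the last bound by Taylor's formula. Thus the sum of the terms from scales above $K$ has $L^1$ norm at most
\[
C\Bigl(\sum_{k>K}\de_k^2\Bigr)^{1/2}+C\sum_{k>K}(\mu_k+\de_k^2+kp_k),
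\]
which tends to $0$ as $K\to\infty$. For fixed $K$, the sum of the other terms is bounded in $L^2$. This proves uniform integrability.

\emph{Row} (C). We refine the estimate of $d_n$ in the proof of \cite[Theorem 1.3]{JLL}. For $n\ge2$ we have $d_n=\sum_{j\le n}d_jQ(j,n)$. Let $b(t)=\max_{j\le t}jd_j$, and let $n$ have a large scale $k$. If $j<(\al-C\de_k)n$, then $Q(j,n)\le\P(Y_n\le j)\le Cp_k$. If $j>\gamma n$, then $Q(j,n)\le\P(Y_{n+1}>j)\le C(p_k+p_{k+1})$. For these $j$ we use $d_j\le b(n)/j$. The remaining $j$ contribute at most $b(\gamma n)\sigma_n/((\al-C\de_k)n)$. Hence
\[
nd_n\le(1+e_k)b(\gamma n)+e_kb(n),\qquad e_k=C\bigl(\eta_k+\de_k+k\be^k(p_k+p_{k+1})\bigr).
\]
Let $e_i^*$ be the largest $e_k$ among the scales that meet $(\gamma^{-i},\gamma^{-i-1}]$. Then $\sum e_i^*<\infty$, and $(1-e_i^*)b(\gamma^{-i-1})\le(1+e_i^*)b(\gamma^{-i})$ for large $i$. So $b$ is bounded, that is, $d_n=O(1/n)$.

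Put $\Psi(u)=\E\ceil{Z+u}=u+\phi(\be^u)$. For $0<u'-u\le1$,
\begin{equation}\label{Psi}
\Psi(u')-\Psi(u)=\P\bigl(-Z\in[u,u')+\mathbb Z\bigr).
\end{equation}
By \eqref{mean} and \eqref{green}, the left side is the limit as $k\to\infty$ of the sum of $d_n$ over $\be^{k+u}\le n<\be^{k+u'}$. It is therefore at most $C(u'-u)$, which proves both assertions in (C).
\end{proof}

\begin{rem}
Periodic limits for elections by coin tossing go back to work such as Prodinger \cite{Pr} and Fill, Mahmoud and Szpankowski \cite{FMS}. Gr\"ubel and Hagemann \cite{GH} explain them by boundary theory. Apart from \cite{JLL}, the closest work known to us is that of Alsmeyer, Kabluchko and Marynych \cite{AKM}. They select the survivors by a random walk and use the same kind of duality. Their dual chain is a Galton--Watson process, and the usual $x\log x$ condition is the threshold for the limit law with centering $\lg n$ \cite[Theorem 2.3 and Remark 2.4]{AKM}. Our dual chain need not have any branching structure.
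\end{rem}

\begin{rem}
Lemma \ref{L2} is related to the theorems on geometric growth of Klebaner \cite{Kl} and Cohn and Klebaner \cite{CK}. Their summability conditions concern the growing chain itself, whereas ours concern its dual.
\end{rem}

\section{Two constructions}\label{S2}

Below, $U$ is uniform on $[0,1)$ and independent of everything else.

\subsection{Random rounding}

Let $H_n$ be real random variables such that $H_1\le1$, $H_n<n$ for $n\ge2$, and $H_n\vee1$ is non-decreasing in $n$. Then
\begin{equation}\label{round}
Y_n=\floor{(H_n\vee1)+U}
\end{equation}
is a stochastically increasing algorithm with $\E Y_n=\E(H_n\vee1)$. On an event where $H_n=h(n)$ for a continuous function $h$ with slope at least $c$, the dual chain moves from $j$ to a state in $[h^{-1}(j)-1,h^{-1}(j+1)]$. This state is within a constant $C_0$ of $h^{-1}(j)$.

Fix $\theta\in(0,1/2)$ such that $\lambda:=\be(1-\theta)>1$, and put $\theta'=\theta/(1-\theta)$. Let $\xi=1$ with probability $\theta$, and $\xi=-\theta'$ otherwise; thus $\E\xi=0$. We shall often take
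\begin{equation}\label{split}
H_n=\al\bigl(n+\xi g(n)\bigr),
\end{equation}
where $g$ is a $1$-Lipschitz function, possibly random but independent of $\xi$. Then $H_n$ is non-decreasing. In each application $H_n<n$ for all $n$ and $H_n\ge1$ for large $n$, so $\E Y_n=\al n$ for large $n$.

\begin{lem}\label{L3}
Suppose that $\E Y_n=\al n$ and $\Var(Y_n/n)\ge\kappa(n)$ for $n>n_0$, where $\kappa$ is a bounded non-increasing function with $\sum_k\kappa(\be^k)=\infty$. Then $X_n-\lg n\to-\infty$ in probability.
\end{lem}

\begin{proof}
For $0\le y\le\be$ we have $\sqrt y\le1+(y-1)/2-c(y-1)^2$. Hence $\E\sqrt{Y_m/(\al m)}\le1-c\kappa(m)$ for $m>n_0$. Fix $x,B>1$, and put $k=\floor{\lg n-x}$ and $R_i=N_i/(\al^in)$. Let $\mathcal E$ be the event that $N_i>n_0$ and $R_i\le B$ for all $i\le k$. Successive conditioning gives
\[
\E\bigl(\sqrt{R_k};\mathcal E\bigr)\le\prod_{i<k}\bigl(1-c\kappa(B\al^in)\bigr)\to0.
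\]
Since $R_k\ge\al^{x+1}$, we get $\P(\mathcal E)\to0$. Stopped when $N_i\le n_0$, the sequence $R_i$ is a martingale, so it exceeds $B$ with probability at most $1/B$. Thus $\limsup\P(N_k>n_0)\le1/B$. The time needed from a state at most $n_0$ is bounded in probability, and $x$ and $B$ are arbitrary.
\end{proof}

\subsection{Prescribing the dual chain}\label{S22}

Let $Q$ be a stochastic matrix with stochastically increasing rows, $Q(j,n)=0$ for $n<j$, and $Q(j,j)<1$. Then $\P(Y_n\le j)=\sum_{m\ge n}Q(j,m)$ defines a stochastically increasing algorithm whose dual chain has matrix $Q$.

We obtain such matrices from kernels on a logarithmic scale. The data are as follows.
\begin{itemize}
\item Points $u_0<u_1<\cdots$, called \emph{marks}, with $\be^{-u_i/2}\le u_{i+1}-u_i\le2$. The first mark $u_0$ is large, depending only on $\al$, and $u_0+1$ is a mark. The intervals $[u_i,u_{i+1})$ are called \emph{cells}.
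\item A stochastically increasing Markov kernel $K$ from $[u_0,\infty)$ to $[u_0+1,\infty)$. For $u\in[k,k+1)$, the measure $K(u,\cdot)$ is supported within distance $r_k\le1/2$ of $u+1$. On $[k,k+1)$, $k$ large, the measure $\int K(u,\cdot)\,du$ has a density between $1-e_k$ and $1+e_k$. Here $r_k,e_k\to0$.
\end{itemize}
Let $\chi(u_i)=\ceil{\be^{u_i}}$, and let $\chi(u)$ be an affine function of $\be^u$ between consecutive marks. Then $\chi$ is strictly increasing, and
\begin{equation}\label{chi}
\chi(u)=\be^u+O(1),\qquad \chi'(u)=\bigl(1+O(\be^{-u/2})\bigr)\be^u\log\be.
\end{equation}
From $j\ge\chi(u_0)$, the chain moves to $\floor{\chi(V)}$, where $V$ has law $K(\chi^{-1}(j+U),\cdot)$. From $1$, it moves to $2$ with some probability $1-q>0$, and otherwise stays. From $2\le j<\chi(u_0)$, it moves according to some fixed law $\nu$ on the integers in $[\chi(u_0),\chi(u_0+1))$. This defines a matrix $Q$ of the required kind.

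We say that the chain is in the cell containing $\chi^{-1}(M_k)$. Since marks are sent to integers, the discretization is exact in the following sense. If $J,J'$ are cells and $K(u,J')$ is the same for all $u\in J$, then this number is the probability of moving to $J'$ from every state in $J$.

\begin{lem}\label{L4}
This algorithm satisfies Condition \ref{C1} with
\[
\de_k=\max_{|i-k|\le3}(r_i+\be^{-i/2}),\qquad \eta_k=\de_k+\max_{|i-k|\le3}e_i,\qquad p_k=0.
\]
\end{lem}

\begin{proof}
Let $n$ have a large scale $k$. If $j/(\al n)$ is close to $1$, then \eqref{chi} shows that $Q(j,\cdot)$ is supported on $\be j(1+O(\de_k))$. Thus $\P(Y_n\le j)$ is $0$ for $j=\floor{\al n(1-C\de_k)}$ and $1$ for $j=\ceil{\al n(1+C\de_k)}$. This gives \eqref{conc}.

With $I=\chi^{-1}[n,n+1)$, the column sum is $\sigma_n=\int\chi'(u)K(u,I)\,du$. Wherever the integrand is non-zero, $\chi'(u)=(1+O(\de_k))\al n\log\be$. Further, $|I|=(1+O(\de_k))/(n\log\be)$ and $\int K(u,I)\,du=(1+O(\eta_k))|I|$. Hence $\sigma_n=\al+O(\eta_k)$, which is \eqref{inc}.
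\end{proof}

\section{Examples}\label{S3}

Except in Example \ref{Enone}, the sequences $\eta,\de,p$ in this section are given and satisfy the assumptions of Theorem \ref{T1}(b).

\begin{example}[a singular limit]\label{Esing}
Suppose that $\sum\eta_k=\infty$. The idea is to let the small errors of many successive scales act on the same binary digit.

We use Section \ref{S22} with $u_0$ a large integer. Let $b_k=\floor{\frac k2\log_2\be}$, and let the marks in $[k,k+1)$ be the multiples of $2^{-b_k}$. The cells in $[k,k+1)$ correspond, in increasing order, to the binary words of length $b_k$. Transform such a word in two steps.
\begin{enumerate}
\item With probability $\eta_{k+4}$, set its last digit to $0$.
\item Add $b_{k+1}-b_k$ independent fair digits. Put them just \emph{before} the last digit, unless $k$ is one of certain special values $k_1<k_2<\cdots$, in which case put them \emph{after} it.
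\end{enumerate}
The kernel $K$ then chooses a uniform point in the resulting cell of $[k+1,k+2)$.

For fixed values of the random choices, both steps are non-decreasing maps in the lexicographic order. So $K$ is stochastically increasing. The first $b_k-1$ digits are unchanged, so we can take $r_k=2^{1-b_k}=O(\be^{-k/2})$. Applied to a uniform word, the two steps give each word $1\pm\eta_{k+4}$ times its uniform probability, so we can take $e_{k+1}=\eta_{k+4}$. By Lemma \ref{L4}, Condition \ref{C1} holds with the sequences $\eta_k$, $\be^{-k/2}$ and $0$.

Since $\sum\eta_k=\infty$, we can choose the special values so that
\[
b_{k_i+1}>b_{k_i},\qquad \prod_{k_{i-1}<k\le k_i}(1-\eta_{k+4})\le\tfrac12 .
\]
Take $q=0$, and let $\nu$ give the same weight to all cells in $[u_0,u_0+1)$. The successive words of the dual chain converge to the binary expansion of a random number $w\in[0,1]$, and $Z_k\to2-u_0-w$.

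The digits in this expansion are independent. For $i\ge2$, digit number $b_{k_i}$ was the last digit for all $k\in(k_{i-1},k_i]$, so it equals $1$ with probability at most $1/4$. By the law of large numbers, the upper frequency of ones in these positions is a.s.\ at most $1/4$. For Lebesgue almost every number it is $1/2$. Thus $w$ has a singular law, and (A) fails by Lemma \ref{L1}.
\end{example}

\begin{rem}
For $\al=1/2$ no cells are needed. Let the dual chain move from $1$ to $2$ or $3$ with equal probabilities. For $j\ge2$, apply the two steps directly to the binary expansion of $j$, adding one digit each time (and omitting the first step for small $j$). The column sums at scale $k+1$ are $\frac12(1\pm\eta_{k+4})$. The chain moves from $\{2i,2i+1\}$ into $\{4i,\dots,4i+3\}$, whence $|Y_n-n/2|<2$. The limit is singular by the same argument.

Compare this with $Y_n=\floor{(n+I)/2}$ from \cite[Example 3.1]{JLL}, where we now give the coin $I\in\{0,1\}$ a bias $\eta_k<1/2$ at scale $k$. The dual chain moves from $j$ to $2j+1-I$, so each error acts on a new digit. By Kakutani's theorem \cite{Ka}, the limit is absolutely continuous as soon as $\sum\eta_k^2<\infty$. Example \ref{Esing} shows that this square-summability criterion does not extend to general algorithms, even if $Y_n-\al n$ is bounded.
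\end{rem}

\begin{example}[no limit function]\label{Enone}
With $\eta_k=1/k$, more than absolute continuity can be lost. Put $t_{k,y}=\be^k(1+y/k)$, and let $k_0$ be large. Let $h$ be the piecewise linear function with $h(t_{k+1,y})=t_{k,y}$ for $y\in\{1,3\}$ and $k\ge k_0-1$. The same identity then holds for all $y\in[1,3]$. In \eqref{round} take $H_n=1$ for $n\le t_{k_0,2}$, and $H_n=h(n)$ otherwise. At scale $k$ we have $h'=\al+O(1/k)$ and $h(t)=\al t(1+O(k^{-2}))$. So Condition \ref{C1} holds with the sequences $1/k$, $k^{-2}$ and $0$.

Write $M_i=t_{k,y_i}$ with $k=k_0+i-1$. We have $M_1=\floor{t_{k_0,2}}$, and $y_{i+1}-y_i=O(k\be^{-k})$ as long as $y_i\in[1,3]$. Hence $y_i\in[1,3]$ for all $i\ge1$, and $Z_i\to1-k_0$.

Suppose that $\sup_i|\P(X_n\le i)-F(i-\lg n)|\to0$ for some distribution function $F$. As in Lemma \ref{L1}, $F$ must be the distribution function of the constant $1-k_0$. But for $n=\floor{\be^k}+1$ we have $\P(X_n\le i)=\P(M_i\ge n)=1$, while $F(i-\lg n)=0$. So no such $F$ exists, continuous or not.
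\end{example}

\begin{example}[large fluctuations]\label{Ewide}
Suppose that $\sum\de_k^2=\infty$. Let $\de(t)$ equal $\de_k$ at $t=\be^k$ and be linear in $\lg t$ in between. Use \eqref{split} with $g(t)=ct\de(t)$, where $c$ is so small that $g$ is $1$-Lipschitz and $H_n<n$. Condition \ref{C1} holds with the sequences $0$, $\de_k$ and $0$. At large scales $k$ we have $\Var(Y_n/n)\ge\Var(H_n/n)\ge c\de_{k+1}^2$. By Lemma \ref{L3}, (A) fails.
\end{example}

\begin{example}[sudden victories]\label{Ejump}
Suppose that $\sum kp_k=\infty$. Let $b=\ceil{\lg2}$, and let $I$ be a random positive integer with $\P(I\ge i)=p_{i+b}$ for large $i$. Use \eqref{split} with
\[
g(t)=-\bigl(\min(t-\be,\ 2\be^I-t)\bigr)_+ .
\]
Then $H_n\le n/\lambda$, and $H_n\ge1$ for $n\ge\be$. Let $n$ have a large scale $k$. Then $g(n)=0$ unless $I\ge k-b$, so Condition \ref{C1} holds with the sequences $0$, $\be^{-k}$ and $p_k$. If $I>k$ and $\xi=1$, then $H_n=1$. Thus
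\begin{equation}\label{win}
\P(Y_n=1)\ge\theta p_{k+b+1}.
\end{equation}
If $\sum p_k=\infty$, Lemma \ref{L3} shows that (A) fails.

If $\sum p_k<\infty$, then (A) holds with $Z=\lim Z_k$. From any state, the dual chain jumps to $n$ or beyond with probability at least $\P(Y_n=1)$. For a large integer $x$, \eqref{win} therefore shows that $Z_k\le-x$ for some $k$ with probability at least
\[
1-\prod_{k>x+b+1}(1-\theta p_k)\ge c\sum_{k>x+b+1}p_k .
\]
By Lemma \ref{L2}, applied at the first such time, $\P(Z\le1-x)$ is at least half of this. Summing over $x$ gives $\E|Z|=\infty$, so (B) fails.
\end{example}

\begin{example}[an unbounded density]\label{Etent}
Suppose that $\sum\de_k=\infty$ and $\sum\de_k^2<\infty$. We use \eqref{split}, where $g$ is a sum of tent functions with disjoint supports, added in finite batches.

Suppose that some batches have been placed. Choose a large integer $c_0$ beyond them, and $k_0$, such that $\rho:=\P(M_{k_0}=c_0)>0$. Later tents will lie beyond $c_0+1$, so they do not change $\rho$. For $i=1,\dots,m$, with $m$ to be chosen, put
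\[
\eps_i=\de_{\floor{\lg c_{i-1}}+2},\qquad w_i=\eps_i\be c_{i-1},\qquad c_i=\be c_{i-1}+\theta'w_i,
\]
and add the tent $(2w_i-|t-c_i+w_i|)_+$ to $g$. For large $c_0$ the supports are disjoint and $H_n<n$. Moreover $g(n)\le C\de_kn$ at scale $k$. So the final algorithm satisfies Condition \ref{C1} with the sequences $0$, $\de_k$ and $0$, and with constants that do not depend on our choices. In particular, (B) holds with $Z=\lim Z_k$.

When $\xi=-\theta'$, we have $H_n=h(n)$ with $h(t)=\al(t-\theta'g(t))$. This function satisfies $h(c_i)=c_{i-1}$ and has slope $1/\lambda$ on $[c_i-w_i,c_i+w_i]$. Put $C_1=C_0/(\lambda-1)$. Since $\lambda<\be$, for large $c_0$ we have
\[
w_i\ge\be^ic_0(\lg c_0+i+1)^{-A}\ge C_1\lambda^i\qquad\text{for all }i .
\]
With probability $\rho(1-\theta)^m$, we have $M_{k_0}=c_0$ and $\xi=-\theta'$ in each of the next $m$ steps. On this event, induction gives
\[
|M_{k_0+i}-c_i|\le\lambda|M_{k_0+i-1}-c_{i-1}|+C_0\le C_1(\lambda^i-1),\qquad 1\le i\le m.
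\]

After the batch we leave a long stretch where $g=0$. There each step satisfies $|M_{k+1}-\be M_k|\le\be$, so $|\al^iM_{k_0+m+i}-c_m|\le C\lambda^m$. We make the stretch so long that, within it, the chain passes the threshold $j_0$ of Lemma \ref{L2} for $\eps=\lambda^m/c_m$. Then, whatever batches follow,
\[
\P\bigl(|Z-(k_0+m-\lg c_m)|\le C\lambda^m/c_m\bigr)\ge\tfrac12\rho(1-\theta)^m .
\]
The mean density of $Z$ on this interval is at least
\[
c\rho\,c_m\be^{-m}=c\rho\,c_0\prod_{i\le m}(1+\theta'\eps_i).
\]
Now $\lg c_i\le\lg c_0+2i$ and $\de$ is non-increasing, so $\sum\eps_i=\infty$. For the $l$th batch we may therefore choose $m$ so that this mean density exceeds $l$. The density of $Z$ is then unbounded, and (C) fails.
\end{example}

\begin{example}[a mean that is not Lipschitz]\label{Edrop}
Suppose that $\sum k\be^kp_k=\infty$. Put $q_k=c\min(p_k,\be^{-k})$, with $c$ small, and $t_k=\be^k(q_k-q_{k+1})$. Then $\sum k\be^kq_k=\infty$. Writing $q_k=\sum_{i\ge k}\be^{-i}t_i$ and changing the order of summation, we find $\sum kt_k=\infty$.

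Fix $L\ge2/(1-\al)$. The intervals $W_k=[\be^k-L,\be^k+L]$ are disjoint for $k\ge k_0$, say. Let $\pi(t)$ be the continuous function that decreases linearly from $q_k$ to $q_{k+1}$ on each of them and is locally constant elsewhere. In \eqref{round}, let $H_n=1$ with probability $\pi(n)$, and otherwise let
\[
H_n=h_n:=\frac{\al n-\pi(n)}{1-\pi(n)},
\]
the events of probability $\pi(n)$ being nested. Then $\E H_n=\al n$, which implies
\[
(1-\pi(n+1))(h_{n+1}-h_n)=\al(1-\omega_n),\qquad \omega_n:=\be(\pi(n)-\pi(n+1))(h_n-1).
\]
We have $n\pi(n)\le c\be$. For small $c$ it follows that $\omega_n\le1$, $h_n<n$ and $|h_n-\al n|\le1$. So $h_n$ is non-decreasing, and Condition \ref{C1} holds with the sequences $0$, $\be^{-k}$ and $q_k$. In particular, (B) holds.

Let $x(t)$ be the linear interpolation of $\E X_n$. For large $n$ we have $x(n)=1+(1-\pi(n))x(h_n)$, and thus
\[
d_n=(\pi(n)-\pi(n+1))x(h_n)+(1-\pi(n+1))\bigl(x(h_{n+1})-x(h_n)\bigr).
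\]
Put $D_k=\be^k\min\{d_n:n,n+1\in W_k\}$. If $n,n+1\in W_k$, then every interval $[j,j+1]$ that meets $[h_n,h_{n+1}]$ lies in $W_{k-1}$, by the choice of $L$. Also $x(h_n)\sim k$ by (B). Hence, for large $k$,
\[
\be^kd_n\ge\omega_nk/2+(1-\omega_n)D_{k-1},\qquad \omega_n\ge ct_k .
\]
If $D_k$ were bounded, this would give $D_k\ge D_{k-1}+ckt_k$ for large $k$, a contradiction. So $D_k$ is unbounded.

For large $n$ we have $Q(n,n)=0$, so $d_n$ is the probability that the dual chain visits $n$. Thus it visits $W_k$ with probability at least $D_k\be^{-k}$. Since $Y_n=1$ or $|Y_n-\al n|\le2$, a step from a large state $j$ ends within $3\be$ of $\be j$ except with probability $O(1/j)$. For large $k$, all steps after the visit to $W_k$ do so with probability at least $1/2$. In that case $Z$ is within $O(\be^{-k})$ of an integer. By \eqref{Psi},
\[
\Psi(C\be^{-k})-\Psi(-C\be^{-k})\ge\tfrac12D_k\be^{-k}.
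\]
So $\phi$ is not locally Lipschitz, and (C) fails.
\end{example}

\begin{proof}[Proof of Theorem \ref{T1}(b)]
If the first series of a row diverges, use Example \ref{Esing}. If the second diverges, use Example \ref{Ewide} when $\sum\de_k^2=\infty$, and Example \ref{Etent} otherwise. If the third diverges, use Example \ref{Ejump} for rows (A) and (B), and Example \ref{Edrop} for row (C). In each example, the error sequences other than the one concerned are zero or, in the case of $\de$, at most $O(\be^{-k/2})=O(\de_k)$. So Condition \ref{C1} holds with the given $\eta,\de,p$.
\end{proof}

\section{Periodicities}\label{S4}

We now ask which functions $\phi$ can appear in \eqref{mean}.

\begin{thm}\label{T2}
Let $\al\in(0,1)$ and $\phi:(0,\infty)\to\mathbb R$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\phi$ is the function in {\rm(B)} for some algorithm that satisfies Condition \ref{C1} with sequences, not necessarily monotone, for which the three series of row {\rm(C)} converge.
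\item[\rm(ii)] $\phi$ is locally Lipschitz, $\phi(\al t)=\phi(t)$, and $\lg t+\phi(t)$ is non-decreasing.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{T1}(a) and \eqref{Psi} show that (i) implies (ii). Assume (ii). The function $\Psi(u)=u+\phi(\be^u)$ is non-decreasing and Lipschitz, and $\Psi(u+1)=\Psi(u)+1$. Choose $\eps>0$ such that $\eps\Psi$ has Lipschitz constant at most $1/1000$.

A \emph{staircase} is a continuous piecewise linear function $G$ with slopes $0$ and $1$, finitely many pieces in each bounded interval, and $G(u+1)=G(u)+\eps$. Its maximal half-open intervals of slope $0$ are \emph{treads}, and those of slope $1$ are \emph{risers}. We shall approximate $\eps\Psi$ by finer and finer staircases, and let the dual chain move on their risers. The staircases are constructed in the opposite direction, from fine to coarse.

\emph{Step 1: merging two risers.} Suppose that an interval of length less than $1$, the \emph{window}, consists of five parts on which $G$ has slopes $0,1,0,1,0$. Suppose that their lengths are $s,a,l,b,s$, all positive, with $l\le2s$. Put $t=b^2/(a^2+b^2)$. Replace the five parts by three parts, with slopes $0,1,0$ and lengths
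\[
s+tl,\qquad a+b,\qquad s+(1-t)l .
\]
Doing this in every period gives a staircase $G'$ that agrees with $G$ outside the windows. The middle tread disappears, and the other treads can only grow.

We define a kernel leading from $G'$ back to $G$. Points outside the windows stay where they are. From the first of the three new parts, move to a uniform point in the union of the first old part and the initial segment of length $tl$ of the middle tread. From the new riser, move to a uniform point in the two old risers. From the third new part, move to a uniform point in the rest of the window.

The first of these three laws is stochastically smaller than the second if $s/(s+tl)\ge a/(a+b)$. The second is smaller than the third if $s/(s+(1-t)l)\ge b/(a+b)$. Both inequalities reduce to $lab\le s(a^2+b^2)$, which holds because $l\le2s$. The kernel therefore has the following properties, all preserved under composition.
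\begin{itemize}
\item[($*$)] It is stochastically increasing and preserves Lebesgue measure. It takes risers into risers, and it takes Lebesgue measure on the risers of the first staircase to Lebesgue measure on those of the second. Starting in a riser, the probability of landing in a given riser does not depend on the starting point.
\end{itemize}

\emph{Step 2: many merges.} For $m\ge0$, let $s_m=(2/3)^m/100$, and let $\ell_m$ be the power of $1/2$ in $[20s_m,40s_m)$. \emph{Stage $m$} starts from a staircase whose treads have length at least $s=s_m$. Call a tread \emph{short} if its length is less than $3s/2$. Each short tread is the middle part of a window as above. The stage has two \emph{passes}. In the first, we remove by Step 1 any short tread whose window lies between consecutive points of the grid $\ell_m\mathbb Z$, and repeat as long as possible. In the second, we do the same with the grid $\ell_m(\mathbb Z+\frac12)$. Each pass has at most $1/s_m$ merges per period.

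Fix $N$. Take the staircase that agrees with $\eps\Psi$ on $\ell_N\mathbb Z$ and, between grid points, first rises and then is flat. Its treads have length at least $s_N$. We claim that we can carry out stages $N,N-1,\dots,0$ in turn.

Initially $\|G-\eps\Psi\|_\infty\le s_N/25$. A pass of stage $m$ does not change $G$ on its grid, so it increases this norm by at most $\ell_m/1000\le s_m/25$. Throughout stage $m$ the norm is thus at most
\[
\Bigl(s_N+2\sum_{i\ge m}s_i\Bigr)\Big/25\le7s_m/25 .
\]
It follows that all risers are shorter than $s$, so each window lies within distance $2s$ of its middle tread. After the first pass, every short tread therefore has a point within $2s$ of a point of $\ell_m\mathbb Z$. A tread that is short after the second pass contains one of these treads, so its window lies within $11s/2<\ell_m/2$ of that point. The second pass would then have removed it. Hence all treads have length at least $3s_m/2$ at the end of stage $m$, which proves the claim.

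\emph{Step 3: passing to the limit.} In stage $m$, the numbers of pieces and merges per period are bounded independently of $N$. Let $N\to\infty$ along a diagonal subsequence such that, in each pass, the number of merges is eventually constant and all staircases, windows and lengths converge. The limits of the staircases are staircases. If $a$ or $b$ tends to $0$ in some merge, then the limiting staircases before and after it coincide. This is clear if both tend to $0$, and otherwise follows from the formula for $t$. We omit such merges. The other limits are merges as in Step 1.

Listing the limiting passes in reverse order, we obtain staircases $G_0,G_1,\dots$ that converge uniformly to $\eps\Psi$, with riser lengths tending to $0$. We also obtain kernels $K_i$ that satisfy ($*$) for the pair $G_i,G_{i+1}$. The kernel $K_i$ maps each interval between consecutive points of its grid into itself. The grids are invariant under integer shifts, and their spacings are summable and at most $1/4$. Near a point of the grid, $G_i=G_{i+1}$, and $K_i$ is the identity on any riser containing that point.

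\emph{Step 4: the algorithm.} Choose a left endpoint $u_0$ of a riser of $G_0$, and points $v_i$ in the grid of $K_i$, with $v_0\ge u_0+3$ and $v_{i+1}\ge v_i+3$. Let $G=G_0$ on $[u_0,v_0+1]$, and $G=G_{i+1}$ on $[v_i+1,v_{i+1}+1]$. For $u\in[v_i,v_i+1)$, let $K(u,\cdot)$ be $K_i(u,\cdot)$ shifted by $1$. For all other $u\ge u_0$, let it be the point mass at $u+1$. Then $K$ satisfies ($*$) as a kernel from $G$ on $[u_0,\infty)$ to $G$ on $[u_0+1,\infty)$.

Take the endpoints of the risers of $G$ as marks. Each $G_i$ has finitely many such endpoints modulo $1$. So the spacing condition in Section \ref{S22} holds if $u_0,v_0,v_1,\dots$ are chosen large enough. We have $e_k=0$ and $\sum r_k<\infty$, since each $K_i$ is used on one interval of length $1$ only. By Lemma \ref{L4}, the resulting algorithm satisfies Condition \ref{C1} with $\sum\eta_k<\infty$, $\sum\de_k<\infty$ and $p_k=0$.

Let $\nu$ give each riser $J\subset[u_0,u_0+1)$ probability $|J|/\eps$. By ($*$) and induction from left to right, the expected number of visits of the dual chain to any riser $J$ is $|J|/\eps$. Treads are never visited. The expected time spent below $\chi(u_0)$ is $1+1/(1-q)$. For large $u_0$ we can choose $q$ so that this equals $G(u_0)/\eps$. Since the riser lengths tend to $0$, \eqref{green} and \eqref{chi} now give
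\[
\E X_n=G(\chi^{-1}(n))/\eps+o(1)=\Psi(\lg n)+o(1)=\lg n+\phi(n)+o(1).
\]
This relation determines a continuous periodic $\phi$ uniquely, so (i) holds.
\end{proof}

\begin{rem}
The sequences produced in this proof need not satisfy \eqref{old}. For smooth $\phi$ there is a direct construction that does. Suppose that $\phi$ satisfies (ii) and that $\Psi\in C^2$ with $\Psi'>0$. Choose a strictly increasing sequence with $x(1)=0$, $x(2)=1$ and $x(n)=\Psi(\lg n)$ for large $n$, and interpolate it linearly. Use \eqref{round} with $H_1=1$ and $H_n=x^{-1}(x(n)-1)$ for $n\ge2$. Then $x(n)=1+\E x(Y_n)$ for $n\ge2$, so $\E X_n=x(n)$. Since $x(t)=\Psi(\lg t)+O(t^{-2})$, we have $H_n=\al n+O(1/n)$, and Condition \ref{C1} holds with \eqref{old}. In particular, $\phi=0$ occurs under the hypotheses of \cite{JLL}.
\end{rem}

\end{document}
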